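\documentclass[a4paper,12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}\quad}{\hfill$\blacksquare$\medskip}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\begin{center}
{\large THE OPTIMAL NON-MANIPULABLE QUASI-STABLE RULE\\ FOR ONE SIDE OF A MATCHING MODEL}\vspace{0.3in}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textsc{abstract:} Consider a many-to-many matching model with substitutable preferences in which the firms' preferences are known and the workers report theirs. In general, every stable rule can be manipulated. We construct a deterministic rule that no worker can manipulate and that is quasi-stable: blocking pairs can be satisfied without dismissing anybody. If workers may report any responsive preference with any quota, then every worker, at every profile, weakly prefers this rule to every other rule with these two properties. When the $n$ firms are responsive and the workers satisfy the law of aggregate demand, the rule wastes at most $\sqrt{2nE}$ positions, where $E$ is the number of mutually acceptable pairs. The constant is sharp, and no individually rational non-manipulable rule, even a random one, improves the worst-case order. Without the law of aggregate demand the bound fails. We also apply the rule to colleges that satisfy this law and find every student acceptable, when students have short random lists and no college is disproportionately popular. No college can manipulate, and the expected number of students who do not get their student-optimal stable assignment is bounded independently of the size of the market.

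\section{Introduction}

In a many-to-many matching model, a firm can employ several workers and a worker can hold several jobs. The assignment of courses to students is an example, and the college admissions problem of Gale and Shapley (1962) is a special case. A matching is \emph{stable} if no agent wants to drop a partner and no firm and worker want to add each other. Stable matchings exist when preferences are \emph{substitutable} (Kelso and Crawford, 1982; Roth, 1984). But a rule can only use the preferences that are reported to it, and so incentives matter.

The basic positive result is the \textbf{Non-Manipulability Theorem} of Dubins and Freedman (1981) and Roth (1982): agents who want a single partner cannot manipulate the stable rule that is optimal for their side. It holds whenever the other side satisfies substitutability and the \emph{law of aggregate demand} (LAD), as shown by Hatfield and Milgrom (2005).

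The basic negative result is the \textbf{General Manipulability Theorem}, proved by Sotomayor (2012) for college admissions and by Manasero and Oviedo (2022) for the many-to-many model with substitutability and LAD. It says that an agent can manipulate a stable rule whenever the rule does not give him his optimal stable set of partners. For an agent who wants several partners, even that set may not be enough. Roth (1985) showed that no stable rule is non-manipulable for colleges. Kojima (2013) showed that in course allocation such a rule exists only if the priorities are essentially homogeneous.

Most responses to this difficulty weaken the incentive requirement. Following Immorlica and Mahdian (2005), Kojima and Pathak (2009) proved that few responsive colleges can manipulate in large markets with short random lists. Kannan et al.\ (2015) used reserved seats and differential privacy to make an approximately school-optimal rule approximately truthful for students who want one school. Kornbluth and Kushnir (2024) gave a course allocation rule with priorities that is strategy-proof in the large. Hashimoto (2018) keeps incentives exact, with a random mechanism that approximates a continuum economy.

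We keep incentives exact in a given finite market, and ask which rule is best. We allow one departure from stability: a firm may leave vacant some positions that it could fill. These are the \emph{firm-quasi-stable} matchings of Blum et al.\ (1997) and Cantala (2004), studied in the many-to-many model by Bonifacio et al.\ (2024). Throughout, all preferences are substitutable, the firms' preferences are known, and only the workers report. We prove the following.

\begin{enumerate}
\item \textbf{There is a best rule} (Theorem \ref{main}). An explicit deterministic rule $h^*$ is non-manipulable and quasi-stable. On a rich domain, such as one containing all responsive preferences with all quotas, every worker at every profile weakly prefers $h^*$ to any other such rule, in Blair's order.

\item \textbf{Its worst-case waste is known exactly} (Theorem \ref{upper} and Proposition \ref{sharp}). With $n$ responsive firms, LAD workers and $E$ mutually acceptable pairs, $h^*$ wastes at most $\sqrt{2nE}$ positions, and the constant is sharp. A polynomial-time rule has the same guarantee. The order $\sqrt{nE}$ is unavoidable for all individually rational non-manipulable rules, even random ones that are not quasi-stable (Theorem \ref{lower}).

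\item \textbf{Roth's impossibility costs a bounded number of students} (Theorem \ref{colleges}). Let the reporting side be colleges that satisfy LAD and find each student acceptable. Let students draw lists of fixed length from a distribution bounded by a constant times the uniform one, with boundedly many students per college. Then $h^*$ differs from the student-optimal stable matching for $O(1)$ students in expectation.

\item \textbf{LAD is essential for the bound} (Theorem \ref{nolad}). On the domain of all substitutable preferences, every deterministic non-manipulable quasi-stable rule can waste a constant fraction of all positions. With responsive firms, a lottery restores a square-root bound in expectation.
\end{enumerate}

The rule $h^*$ lets each worker choose from a menu that does not depend on his report, a classical device (Hammond, 1979). The menus come from the monotone operator behind deferred acceptance (Fleiner, 2003; Echenique and Oviedo, 2006), unfolded so that no chain of offers visits a worker twice. This unfolding resembles the self-avoiding walk tree that Weitz (2006) used for counting independent sets. To our knowledge, the rule and its optimality are new.

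Sections 2 and 3 contain the model and the matching game. Section 4 constructs the rule and proves the main result. Section 5 measures its instability, Section 6 treats college admissions, and Section 7 drops LAD.

\section{The Model}

Let $F$ be a set of $n$ firms and $W$ a set of $m$ workers. Each agent $a$ has a strict linear order $\succ_a$ on the subsets of the other side, and $Ch_a(S)$ is the best subset of $S$ for $a$. We write $S+b$ for $S\cup\{b\}$. A preference is displayed as the list of sets preferred to $\emptyset$, best first and without braces. A partner $b$ is \emph{acceptable} to $a$ if $\{b\}\succ_a\emptyset$.

A \emph{matching} $\mu$ gives each agent a set of partners, with $w\in\mu(f)$ if and only if $f\in\mu(w)$. It is \emph{individually rational} if $Ch_a(\mu(a))=\mu(a)$ for all $a$. It is \emph{stable} if, in addition, no pair with $w\notin\mu(f)$ has $w\in Ch_f(\mu(f)+w)$ and $f\in Ch_w(\mu(w)+f)$. We denote the firm-optimal stable matching by $\mu_F$. In the order of Blair (1988), $\mu\succeq_a^B\mu'$ means that $Ch_a(\mu(a)\cup\mu'(a))=\mu(a)$. This implies $\mu(a)\succeq_a\mu'(a)$.

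\begin{definition}
The preference $\succ_a$ is \textbf{substitutable} if $b\in S\subseteq S'$ and $b\in Ch_a(S')$ imply $b\in Ch_a(S)$. It satisfies \textbf{LAD} if $S\subseteq S'$ implies $|Ch_a(S)|\le|Ch_a(S')|$.
\end{definition}

\emph{All preferences in this paper are substitutable.} Hence choice is path independent (Blair, 1988): $Ch_a(S\cup S')=Ch_a(Ch_a(S)\cup S')$.

A \emph{responsive} agent has a ranking of his acceptable partners and a quota $q_a$. From any set he chooses the $q_a$ best acceptable partners, or all of them if there are fewer. Such a preference is substitutable and satisfies LAD.

The workers who \emph{demand} $f$ at $\mu$ are
\[
D_f(\mu)=\{w: f\in Ch_w(\mu(w)+f)\}.
\]

\begin{definition}
A matching $\mu$ is \textbf{quasi-stable} if $\mu(f)\subseteq Ch_f(D_f(\mu))$ for all $f$. The \textbf{instability} of any matching $\mu$ is $\iota(\mu)=\sum_f\iota_f(\mu)$, where
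\[
\iota_f(\mu)=|Ch_f(D_f(\mu))\,\triangle\,\mu(f)|
\]
and $\triangle$ denotes symmetric difference.
\end{definition}

By substitutability, a quasi-stable matching is individually rational, and the definition agrees with firm-quasi-stability in Bonifacio et al.\ (2024). For such a matching, $\iota$ counts the \emph{wasted positions}: those that are vacant although the firm would fill them from the workers who demand it. It counts positions, not blocking pairs.

\begin{remark}\label{zero}
A matching is stable if and only if $\iota(\mu)=0$. If $\iota(\mu)=0$, then $\mu$ is individually rational and $\mu(f)$ is the best subset of $D_f(\mu)$, so no pair blocks. If $\mu$ is stable, then $\mu(f)\subseteq D_f(\mu)$, and any $w\in Ch_f(D_f(\mu))\setminus\mu(f)$ would block with $f$. Thus $Ch_f(D_f(\mu))=Ch_f(\mu(f))=\mu(f)$.
\end{remark}

\section{Matching Game: Preliminaries}

The firms' preferences are fixed. Each worker $w$ reports a preference from a set $\mathcal P_w$, and $\prod_w\mathcal P_w$ is the \emph{domain}. A \emph{rule} $h$ assigns a matching $h(\succ)$ to each profile $\succ$ in the domain. A \emph{random rule} assigns a lottery over matchings. A rule is stable, quasi-stable or individually rational if every matching it can select has that property at the reported profile.

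\begin{definition}
A rule $h$ is \textbf{non-manipulable} if
\[
h(\succ)(w)\succeq_w h(\succ_{-w},\succ_w')(w)
\]
for all $\succ$, $w$ and $\succ_w'\in\mathcal P_w$. For a random rule, we require first-order stochastic dominance with respect to $\succ_w$.
\end{definition}

Call a worker \emph{greedy} if $Ch_w(S)=S$ for all $S\subseteq F$.

\begin{definition}
The domain is \textbf{rich} if, for every worker $w$ and firm $g$, the set $\mathcal P_w$ contains a greedy preference $\succ_w^g$ under which every set containing $g$ is better than every set not containing $g$.
\end{definition}

An example of $\succ_w^g$ is the additive preference with weights $1,2,\dots,2^{n-1}$ and the largest weight on $g$. It is responsive with quota $n$. So the responsive domain, the LAD domain and the substitutable domain are all rich.

A \emph{menu profile} is a family $M=(M_w)_{w\in W}$ of sets of firms. Inclusions between menu profiles are taken worker by worker. Define
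\begin{align*}
\mu_M(w)&=Ch_w(M_w),\\
D_f(M)&=\{w: f\in Ch_w(M_w+f)\},\\
\Phi(M)_w&=\{f: w\in Ch_f(D_f(M)+w)\}.
\end{align*}
We also regard a matching as a menu profile. Path independence gives $D_f(\mu_M)=D_f(M)$. We will often use that
\begin{equation}\label{held}
w\in\mu_M(f)\iff f\in M_w\text{ and }w\in D_f(M),
\end{equation}
and that, by substitutability,
\begin{equation}\label{mono}
M\subseteq M'\ \Longrightarrow\ D_f(M)\supseteq D_f(M')\text{ for all }f,\text{ and }\Phi(M)\subseteq\Phi(M').
\end{equation}

\begin{lemma}\label{basic}
(a) If $M\subseteq\Phi(M)$, then $\mu_M$ is quasi-stable.

(b) If $\nu$ is stable, then $\nu(w)=Ch_w(\Phi(\nu)_w)$ for all $w$.

(c) Suppose that all agents satisfy LAD, that $M\subseteq M'$, and that $\mu_M$ and $\mu_{M'}$ are quasi-stable. Then $\iota(\mu_{M'})\le\iota(\mu_M)$.
\end{lemma}

\begin{proof}
Part (a) follows from (\ref{held}).

(b) By Remark \ref{zero}, $\nu(w)\subseteq\Phi(\nu)_w$. If $f\in Ch_w(\Phi(\nu)_w)$, substitutability gives $w\in D_f(\nu)$, and so $w\in Ch_f(D_f(\nu))=\nu(f)$. Thus $Ch_w(\Phi(\nu)_w)\subseteq\nu(w)\subseteq\Phi(\nu)_w$, and individual rationality gives the claim.

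(c) Quasi-stability gives $\iota(\mu_M)=\sum_f|Ch_f(D_f(M))|-\sum_w|Ch_w(M_w)|$, and likewise for $M'$. By (\ref{mono}) and LAD, passing to $M'$ weakly lowers the first sum and weakly raises the second.
\end{proof}

\section{Non-Manipulability Property}

To compute the menu of a worker, we replace him by a greedy worker and ask which firms would choose him. The answer depends on the menus of the others. We compute these in the same way, keeping greedy every worker who has already been replaced.

\begin{definition}
For $S\subseteq W$, define by downward induction on $|S|$
\begin{align*}
M_w^S&=\{f: w\in Ch_f(D_f^{S+w})\}\qquad(w\notin S),\\
D_f^S&=S\cup\{v\notin S: f\in Ch_v(M_v^S+f)\},
\end{align*}
starting from $D_f^W=W$. The \textbf{self-avoiding rule} is $h^*(\succ)=\mu_{M^\emptyset}$.
\end{definition}

By induction, $D_f^S$ depends only on the reports of workers outside $S$. In particular, $M_w^\emptyset$ does not depend on the report of $w$. Note also that $D_f^\emptyset=D_f(M^\emptyset)$.\bigskip

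\noindent\textbf{Example 1}\qquad Let
\[
\begin{array}{ll}
\succ_{f_1}: w_1,w_2, &\qquad \succ_{w_1}: f_1f_2,f_2,f_1,\\
\succ_{f_2}: w_2,w_1, &\qquad \succ_{w_2}: f_1,f_2.
\end{array}
\]
The only stable matching gives $f_1$ to $w_1$ and $f_2$ to $w_2$. If $w_1$ reports only $f_2$, the only stable matching gives him $f_2$. So he can manipulate every stable rule. Under $h^*$, the truthful menus are $M_{w_1}^\emptyset=\{f_1\}$ and $M_{w_2}^\emptyset=\{f_2\}$, and the outcome is stable. After the false report, $w_2$ has both firms on his menu and takes $f_1$. The menu of $w_1$ does not change, so $f_2$ stays vacant.\hfill$\square$

\begin{lemma}\label{nested}
(a) If $S\subseteq S'$, then $D_f^S\subseteq D_f^{S'}$ for all $f$.

(b) If $\nu$ is stable, then for every $S$ we have $M_v^S\subseteq\Phi(\nu)_v$ for all $v\notin S$, and $D_f(\nu)\subseteq D_f^S$ for all $f$.
\end{lemma}

\begin{proof}
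We use downward induction on $|S|$. Both parts are trivial for $S=W$.

(a) Let $v\in D_f^S\setminus S'$. By induction, $D_g^{S+v}\subseteq D_g^{S'+v}$ for every firm $g$. Substitutability of the firms gives $M_v^{S'}\subseteq M_v^S$. Since $f\in Ch_v(M_v^S+f)$, substitutability of $v$ gives $f\in Ch_v(M_v^{S'}+f)$. Hence $v\in D_f^{S'}$.

(b) Let $v\notin S$. By induction, $D_g(\nu)+v\subseteq D_g^{S+v}$ for every $g$, so $M_v^S\subseteq\Phi(\nu)_v$. If $v\in D_f(\nu)$, then Lemma \ref{basic}(b) and path independence give $f\in Ch_v(\Phi(\nu)_v+f)$. Hence $f\in Ch_v(M_v^S+f)$, that is, $v\in D_f^S$.
\end{proof}

On a rich domain, the caution built into these menus is forced.

\begin{proposition}\label{forced}
Let $h$ be a non-manipulable quasi-stable rule, possibly random, on a rich domain. If $h(\succ)$ selects $\mu$ with positive probability, then $\mu\subseteq M^\emptyset$, and $D_f^\emptyset\subseteq D_f(\mu)$ for all $f$.
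\end{proposition}

\begin{proof}
We prove the following by downward induction on $|S|$. If the workers in $S$ are greedy at $\succ$, and $h(\succ)$ selects $\mu$ with positive probability, then
\[
\mu(v)\subseteq M_v^S\ \text{ for all }v\notin S,\qquad D_f^S\subseteq D_f(\mu)\ \text{ for all }f.
\]
The second assertion follows from the first by substitutability, since greedy workers demand every firm. The first is vacuous for $S=W$.

Let $v\notin S$ and $g\in\mu(v)$, and put $\succ'=(\succ_{-v},\succ_v^g)$. At $\succ'$, worker $v$ could obtain $g$ with positive probability by reporting $\succ_v$. The sets containing $g$ form an upper contour set of $\succ_v^g$. So non-manipulability implies that $h(\succ')$ selects, with positive probability, some $\mu'$ with $g\in\mu'(v)$.

Let $D'$ be the set of workers who demand $g$ at $\mu'$ under $\succ'$. Quasi-stability gives $v\in Ch_g(D')$. The workers in $S+v$ are greedy at $\succ'$, and $D_g^{S+v}$ is the same at $\succ$ and $\succ'$. By induction, $v\in D_g^{S+v}\subseteq D'$. Substitutability gives $v\in Ch_g(D_g^{S+v})$, that is, $g\in M_v^S$.
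\end{proof}

We can now state the main result.

\begin{theorem}[Optimal Non-Manipulability Theorem]\label{main}
Let all preferences be substitutable.

(a) The rule $h^*$ is non-manipulable and quasi-stable.

(b) Let $h$ be any non-manipulable quasi-stable rule on a rich domain. Then $h^*(\succ)\succeq_w^B h(\succ)$ for every profile $\succ$ in the domain and every worker $w$. If $h$ is random, this holds for every matching selected with positive probability.
\end{theorem}

\begin{proof}
(a) Whatever $w$ reports, he receives a subset of the same set $M_w^\emptyset$, and the true report gives him the best subset. For quasi-stability, let $f\in M_w^\emptyset$, so that $w\in Ch_f(D_f^{\{w\}})$. By Lemma \ref{nested}(a), $D_f(M^\emptyset)+w\subseteq D_f^{\{w\}}$. Hence $f\in\Phi(M^\emptyset)_w$, and Lemma \ref{basic}(a) applies.

(b) By Proposition \ref{forced}, the set that $w$ receives under $h$ lies in $M_w^\emptyset$, and $h^*(\succ)(w)$ is the best subset of $M_w^\emptyset$.
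\end{proof}

\begin{corollary}\label{cor}
Let the domain be rich.

(a) A stable non-manipulable rule exists if and only if $h^*$ is stable, and then $h^*$ is the only one.

(b) At every profile where all agents satisfy LAD, $h^*$ has the least instability among non-manipulable quasi-stable rules.
\end{corollary}

\begin{proof}
(a) If a stable non-manipulable rule selects $\nu$, then $\nu\subseteq M^\emptyset\subseteq\Phi(\nu)$ by Proposition \ref{forced} and Lemma \ref{nested}(b). Lemma \ref{basic}(b) then gives $\nu=\mu_{M^\emptyset}$. The converse is Theorem \ref{main}(a).

(b) Combine Proposition \ref{forced} with Lemma \ref{basic}(c).
\end{proof}

\begin{remark}
Under LAD, the General Manipulability Theorem says that a stable rule must give a worker his best stable set of partners to keep him truthful. Lemmas \ref{basic}(b) and \ref{nested}(b) give a bound from the other side: on a rich domain, a non-manipulable quasi-stable rule never gives him anything better than his worst stable set. Richness is needed here. If workers are known to want one job and firms satisfy LAD, the worker-optimal stable rule is non-manipulable.
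\end{remark}

\section{Instability with LAD preferences}

In this section the firms are responsive, with quotas $q_f\le m$. We write $E$ for the number of mutually acceptable pairs at the profile under consideration.

We first construct simpler rules, which release the positions of each firm one at a time. For $r\ge0$, let $Ch_f^r$ be the choice of $f$ with quota $\max\{q_f-r,0\}$. Define $\Phi_r$ as $\Phi$, with $Ch_f^r$ in place of $Ch_f$. Thus $f\in\Phi_r(M)_w$ exactly when $w$ is acceptable to $f$ and fewer than $q_f-r$ members of $D_f(M)$ rank above $w$. The operator $\Phi_r$ is increasing in $M$ and decreasing in $r$.

Let $O^r$ be the empty menu profile for $r\ge\max_fq_f$, and put
\[
O^r=\Phi_r(O^{r+1})
\]
for smaller $r$. This equation then holds for all $r\ge0$, and $O^{r+1}\subseteq O^r$ by downward induction. Let $O^{r,w}$ be the same sequence computed with $w$ replaced by a greedy worker. Define $B_w^r=O_w^{r,w}$ and $h^r(\succ)=\mu_{B^r}$.

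\begin{lemma}\label{release}
For all $r\ge0$ and all substitutable profiles, $O^{r+1}\subseteq B^r\subseteq O^r$. The rule $h^r$ is non-manipulable and quasi-stable, and it is computable in polynomial time from the workers' choice functions.
\end{lemma}

\begin{proof}
We show that $O^{r+1}\subseteq O^{r,w}\subseteq O^r$ by downward induction on $r$. For large $r$ all three are empty. Making $w$ greedy replaces $D_f(M)$ by $D_f(M)+w$. By induction and (\ref{mono}),
\[
D_f(O^{r+1})\subseteq D_f(O^{r+1,w})+w\subseteq D_f(O^{r+2})+w.
\]
The first inclusion gives $O^{r,w}\subseteq O^r$. By the second, if fewer than $q_f-r-1$ members of $D_f(O^{r+2})$ rank above a worker, then fewer than $q_f-r$ members of the middle set do. This gives $O^{r+1}\subseteq O^{r,w}$.

Now $B^r\subseteq O^r=\Phi_r(O^{r+1})\subseteq\Phi(B^r)$, so $h^r$ is quasi-stable. It is non-manipulable because $B_w^r$ does not depend on the report of $w$. Computing it takes $m$ runs of at most $m$ rounds each.
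\end{proof}

\begin{theorem}\label{upper}
Let the firms be responsive. At every profile of substitutable and LAD preferences,
\[
\iota(h^*(\succ))\le\iota(h^0(\succ))\le\sqrt{2nE}.
\]
\end{theorem}

\begin{proof}
The first inequality is Corollary \ref{cor}(b), applied on the domain of all substitutable preferences. Put $\mu_r=\mu_{O^r}$. Since $O^1\subseteq O^0=\Phi(O^1)$, the matching $\mu_1$ is quasi-stable. Since $O^1\subseteq B^0$, Lemma \ref{basic}(c) gives $\iota(h^0(\succ))\le\iota(\mu_1)$.

To bound $\iota(\mu_1)$ we count offers, as Flor\'een et al.\ (2010) do for truncated deferred acceptance. For $r\ge1$, the inclusion $O^r\subseteq\Phi_{r-1}(O^r)$ and (\ref{held}) give $\mu_r(f)\subseteq Ch_f^{r-1}(D_f(O^r))$. So
\[
z_r=\sum_f|Ch_f^{r-1}(D_f(O^r))|-\sum_w|Ch_w(O_w^r)|
\]
counts the pairs with $w\in Ch_f^{r-1}(D_f(O^r))\setminus\mu_r(f)$. In particular, $z_1=\iota(\mu_1)$. Each such pair is mutually acceptable and, by (\ref{held}), has $f\in O_w^{r-1}\setminus O_w^r$. No pair is counted for two values of $r$, and hence $\sum_{r\ge1}z_r\le E$.

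Next, $D_f(O^r)\subseteq D_f(O^{r+1})$ gives
\[
|Ch_f^{r-1}(D_f(O^r))|\le|Ch_f^r(D_f(O^{r+1}))|+1,
\]
and LAD gives $|Ch_w(O_w^r)|\ge|Ch_w(O_w^{r+1})|$. Therefore $z_r\le z_{r+1}+n$, and
\[
E\ge\sum_{j\ge0}\max\{z_1-jn,0\}\ge\int_0^{z_1/n}(z_1-xn)\,dx=\frac{z_1^2}{2n}.
\]
\end{proof}

For example, suppose that each worker accepts at most $\ell$ firms, and that there are at least as many positions as workers. If $\bar q$ is the average quota, the wasted fraction of all positions is at most $\sqrt{2\ell/\bar q}$.

\begin{proposition}\label{sharp}
For every $\varepsilon>0$ there is a market with responsive firms and workers, and with $E>0$, in which $\iota(h^*(\succ))\ge(1-\varepsilon)\sqrt{2nE}$. By Corollary \ref{cor}(b), the same inequality holds for every non-manipulable quasi-stable rule on a rich domain.
\end{proposition}

\begin{proof}
Fix integers $\ell\ge3$ and $V\ge1$. Let $q$ be the least integer with $(\ell-2)q\ge V^2/2+(\ell+2)V$, and take $n>\ell(q+V+\ell+1)$. Let $F=\mathbb Z_n$ and $W=\mathbb Z_n\times\{1,\dots,q\}$.

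Worker $(i,k)$ wants one job and has the list $i+\ell-1,\dots,i+1,i$. His \emph{index} at firm $i+j$, for $0\le j<\ell$, is $jq+k$. At each firm, every index $1,\dots,\ell q$ occurs exactly once. Each firm has quota $q+V$ and accepts everybody. It ranks first the workers who do not list it, and then the others by increasing index. Thus $E=n\ell q$.

Put $\bar p=q+V+\ell V+V^2/2$. We claim that no worker has on his menu a firm at which his index exceeds $\bar p$. Suppose that $f_1\in M_{w_1}^\emptyset$, with index $p_1>\bar p$. We construct, for $s\le q+V+\ell$, distinct workers $w_s$ and firms $f_s$ such that
\begin{itemize}
\item $f_s\in M_{w_s}^{S_{s-1}}$, where $S_s=\{w_1,\dots,w_s\}$;
\item the index $p_s$ of $w_s$ at $f_s$ exceeds $q+V$;
\item $f_s-f_{s-1}\in\{1,\dots,\ell-1\}$ when $s\ge2$.
\end{itemize}

Suppose that step $s$ is done, and put $\sigma_s=\max\{s-\ell,0\}$. By the choice of $n$, the workers $w_1,\dots,w_{\sigma_s}$ do not list $f_s$. They belong to $D_{f_s}^{S_s}$ and rank above $w_s$. Since $f_s$ chooses $w_s$ from this set, fewer than $q+V-\sigma_s$ of its members have an index below $p_s$. For $s=q+V+\ell$ this is a contradiction.

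For smaller $s$, one of the $q+V-\sigma_s$ indices just below $p_s$ belongs to a worker $w_{s+1}\notin D_{f_s}^{S_s}$. He is outside $S_s$, and $M_{w_{s+1}}^{S_s}$ contains a firm $f_{s+1}$ that he prefers to $f_s$. His index there is larger by at least $q$, so $p_{s+1}\ge p_s-(V-\sigma_s)$. As $\sum_{s\ge1}\max\{V-\sigma_s,0\}\le\ell V+V^2/2$, we get $p_{s+1}>q+V$. So the construction reaches the contradiction, and the claim follows.

A worker whose index at $f$ exceeds $\bar p$ has still larger indices at the firms he prefers to $f$. By the claim, he demands $f$. Thus $|D_f^\emptyset|\ge\ell q-\bar p\ge q+V$ for all $f$. At most $nq$ positions are filled, so $\iota(h^*(\succ))\ge nV$. Finally,
\[
\frac{nV}{\sqrt{2nE}}=\frac{V}{\sqrt{2\ell q}}\longrightarrow\sqrt{\frac{\ell-2}{\ell}}\qquad\text{as }V\to\infty,
\]
and $\ell$ is arbitrary.
\end{proof}

We now show that giving up quasi-stability, or using lotteries, does not improve the order of the bound.\bigskip

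\noindent\textbf{Example 2}\qquad Let $N$ be a multiple of $8$. The market $G_N$ has three firms $a,b,c$ and three groups of $N$ workers: $X=\{x_1,\dots,x_N\}$, $Y$ and $Z$.
\begin{itemize}
\item Firm $a$ has quota $3N/2$. It ranks $Y\cup Z$ first, and then $x_1,\dots,x_N$.
\item Firm $b$ has quota $N$. It ranks $X$ first, and then $Y$.
\item Firm $c$ has quota $N$. It ranks $X$ first, and then $Z$.
\end{itemize}
Unspecified rankings within groups are arbitrary. Workers in $Y$ have the preference $b,a$, and workers in $Z$ have the preference $c,a$. A worker in $X$ has one of three types:
\[
\text{type 0}: a,b;\qquad\text{type 1}: ac,ab,a,bc,c,b;\qquad\text{type 2}: a,bc,b,c.
\]
Types 0 and 1 are responsive, with quotas one and two. Type 2 is substitutable and violates LAD; it is the preference in Remark 2 of Manasero and Oviedo (2022). At every such profile, $E\le7N$.\hfill$\square$\bigskip

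Let $\mu$ be an individually rational matching of $G_N$. Every worker in $X$ demands $a$, so $Ch_a(D_a(\mu))\cap X=\{x_1,\dots,x_t\}$ for some $t\in\{0,\dots,N\}$. Put $A=\mu(a)\cap X$. Let $s$ be the number of workers of type 1 plus the number of workers $x_j$ of type 2 with $j>t$.

\begin{lemma}\label{gadget}
Write $\iota=\iota(\mu)$.

(a) $|A\,\triangle\,\{x_1,\dots,x_t\}|\le\iota$.

(b) If $s>N/2+2\iota$, then $t=0$. If $s<N/2-2\iota$, then $t=N$.
\end{lemma}

\begin{proof}
We omit the argument $\mu$. The set in (a) has at most $\iota_a$ elements.

The set $D_c\cap X$ consists of the workers of type 1 and the workers of type 2 outside $A$. Its size is therefore within $\iota_a$ of $s$. All of $Z$ demands $c$, so $Ch_c(D_c)$ contains $D_c\cap X$ and omits exactly $|D_c\cap X|$ members of $Z$. A member of $Z$ demands $a$ exactly when he does not hold $c$. Hence $|D_a\cap Z|$ is within $\iota_a+\iota_c$ of $s$.

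The set $D_b\cap X$ consists of $X\setminus A$ and the workers of type 1 in $A$ who do not hold $c$. The latter lie in $Ch_c(D_c)\setminus\mu(c)$. So $|D_b\cap X|$ is within $\iota_a+\iota_c$ of $N-t$. The set $Ch_b(D_b)$ omits exactly $|D_b\cap X|$ members of $Y$, and a member of $Y$ demands $a$ exactly when he does not hold $b$. Hence $|D_a\cap Y|$ is within $\iota$ of $N-t$.

It follows that $u=3N/2-|D_a\cap(Y\cup Z)|$ is within $2\iota$ of $t+N/2-s$. But $t$ is $u$ truncated to the interval $[0,N]$. So $u<t$ forces $t=0$, and $u>t$ forces $t=N$. This gives (b).
\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $\kappa>0$ with the following property. Consider any number of disjoint copies of $G_N$, with $N$ sufficiently large, and a domain that contains all profiles with types 0 and 1. For every individually rational non-manipulable random rule, at one of these profiles the expected instability is at least $\kappa\sqrt{nE}$.
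\end{theorem}

\begin{proof}
We use a correlation argument, in the spirit of the fingerprinting bounds of Bun et al.\ (2014). First take one copy. Draw the types $\xi_j\in\{0,1\}$ of the workers $x_j$ independently and uniformly, and then apply the rule. Put
\[
R_k=\sum_{j\le k}(\xi_j-\tfrac12),\qquad R^*=\max_{k\le N}|R_k|,
\]
so that $R_N=s-N/2$.

By individual rationality, a worker who reports type 0 and holds $a$ holds exactly $\{a\}$. Every set that type 1 weakly prefers to $\{a\}$ contains $a$. So non-manipulability gives $\Pr(x_j\in A\mid\xi_j=1)\ge\Pr(x_j\in A\mid\xi_j=0)$. With Lemma \ref{gadget}(a), this yields
\[
0\le\Ex\sum_{x_j\in A}(\xi_j-\tfrac12)\le\Ex R_t+\tfrac12\Ex\iota.
\]
Let $H$ be the event $|R_N|\le2\iota$. Outside $H$, Lemma \ref{gadget}(b) gives $R_t=\min\{R_N,0\}$. On $H$, these two numbers differ by at most $2R^*$. By symmetry, $\Ex\min\{R_N,0\}=-\frac12\Ex|R_N|$. Doob's inequality gives $\Ex(R^*)^2\le4\Ex R_N^2=N$. Hence, by the Cauchy--Schwarz inequality,
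\begin{equation}\label{walk}
\Ex|R_N|\le\Ex\iota+4\sqrt{N\Pr(H)}.
\end{equation}

Suppose that $\Ex\iota=o(\sqrt N)$ along some sequence of rules with $N\to\infty$. Then Markov's inequality and the central limit theorem give $\Pr(H)\to0$. But $\Ex|R_N|/\sqrt N\to1/\sqrt{2\pi}$, which contradicts (\ref{walk}). So there is $\kappa'>0$ such that $\Ex\iota\ge\kappa'\sqrt N$ for all large $N$ and all rules under consideration.

With $k$ copies, fixing the types in all copies but one gives an individually rational non-manipulable rule on the remaining copy. Thus $\Ex\iota\ge\kappa'k\sqrt N$, and some profile attains this average. Since $\sqrt{nE}\le k\sqrt{21N}$, we may take $\kappa=\kappa'/\sqrt{21}$.
\end{proof}

\begin{remark}
Quasi-stability allows a firm to hire a worker while a better one who demands it is left out, provided that a position is kept vacant for the latter. A deterministic, individually rational and non-manipulable rule that never passes over a better worker has $\iota\ge N/8$ at some profile of $G_N$ with types 0 and 1.

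Indeed, for such a rule $A$ is always an initial segment of $X$. Suppose that $\iota<N/8$ at all these profiles. When all types are 0, Lemma \ref{gadget} gives $x_{7N/8}\in A$. Change $x_{7N/8},x_{7N/8-1},\dots,x_{N/8+1}$ to type 1, one at a time. Each keeps $a$ when his type changes, so all his predecessors hold $a$ too. At the end $|A|>N/8$ and $s=3N/4$, contrary to Lemma \ref{gadget}.
\end{remark}

\section{The college admissions problem}

We now let colleges be the reporting side, as in the impossibility theorem of Roth (1985). So $W$ is a set of $m$ colleges and $F$ is a set of $n$ students, each of whom wants one college. Then $\mu_F$ is the student-optimal stable matching. By Theorem \ref{main}, no college can manipulate $h^*$, through its ranking or through its capacity, and only unassigned students can belong to blocking pairs.

We generate the students' lists as in Immorlica and Mahdian (2005) and Kojima and Pathak (2009). Independently of the others, each student draws $\ell$ colleges successively, without replacement, from a distribution $\pi$ on $W$. He lists them in the order drawn.

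\begin{theorem}\label{colleges}
Suppose that $n\le\beta m$ and that $\pi(w)\le\beta/m$ for all $w$. Let the colleges have any substitutable and LAD preferences, fixed before the lists are drawn, under which each student is acceptable. There is a constant $K$, depending only on $\ell$ and $\beta$, such that
\[
\Ex\,\iota(h^*(\succ))\le K\qquad\text{and}\qquad\Ex\,|\{f: h^*(\succ)(f)\ne\mu_F(f)\}|\le K.
\]
\end{theorem}

\begin{proof}
Implicit constants depend only on $\ell$ and $\beta$. We may assume $m\ge4\ell\beta$, since otherwise $n$ is bounded. Each draw then selects any given college with conditional probability at most $p=2\beta/m\le1/2$. There are $J=\ell n$ draws, and $pJ\le2\ell\beta^2$.

Put $\eta=\frac12e^{-4\ell\beta^2}$, and let $U$ be the $\pi$-mass of the colleges that appear on no list. Then $\Ex U\ge(1-p)^J\ge2\eta$. Changing one list changes $U$ by at most $\ell\beta/m$. The Efron--Stein and Chebyshev inequalities give
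\begin{equation}\label{fresh}
\Pr(U<\eta)=O(1/m).
\end{equation}

\emph{Step 1: deferred acceptance with records.} Students enter one at a time, and their lists are revealed one entry at a time. Each college $w$ has a set $A_w$ of applicants so far, and holds $Ch_w(A_w)$. It also has a record $T_w\subseteq W$, initially $\{w\}$. At most one student is active. He carries a record $\tau\subseteq W$, which is empty when he enters.

The active student $f$ draws his next college $w$. If $w\in\tau$, he is \emph{suspended} and does not apply. Otherwise we add $f$ to $A_w$ and replace $T_w$ by $T_w\cup\tau$. By substitutability and LAD, at most one student is newly rejected. If that student has entries left, he becomes active with the updated $T_w$ as his record. When nobody is active, the next student enters. Thus the record of an applicant contains the record that each college had when it rejected him.

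\emph{Step 2: applications lie in the menus.} We claim that if $f$ applies to $w$ with record $\tau$, then $f\in M_w^S$ for every $S$ disjoint from $\tau+w$. We use induction on time.

Let $v$ be a college that $f$ prefers to $w$, and consider $A_v$ and $T_v$ at the moment when $v$ rejected $f$. Then $f\in A_v\setminus Ch_v(A_v)$ and $T_v\subseteq\tau$. Since $w\notin\tau$, the set $S+w$ is disjoint from $T_v$. Now $T_v$ contains $v$ and the records of all the applications in $A_v$. So $A_v\subseteq M_v^{S+w}$ by induction, and substitutability gives $v\notin D_f^{S+w}$. Hence $w$ is the best college for $f$ in $D_f^{S+w}$, which proves the claim.

At the end of Step 1 we therefore have $A\subseteq M^\emptyset$. A college that has rejected $f$ is not in $D_f(A)$. So $\mu_A(f)=Ch_f(D_f(A))$ unless $f$ is suspended, in which case $\mu_A(f)=\emptyset$. Thus $\mu_A$ is quasi-stable. If $\sigma$ is the number of suspended students, Lemma \ref{basic}(c) gives $\iota(h^*(\succ))\le\iota(\mu_A)\le\sigma$.

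\emph{Step 3: few students are suspended.} Call a college \emph{fresh} if it has not yet been drawn. Halt the process if the fresh colleges have mass less than $\eta$; this can happen only if $U<\eta$. Just before draw $j$, let $y_j=|\tau|$ and $\Sigma_j=\sum_w|T_w|$. After the process ends or halts, put $y_j=0$ and keep $\Sigma_j$ constant.

A draw is fresh with conditional probability at least $\eta$. In that case the student is accepted and nobody is rejected, so $y_{j+1}=0$. In every case $y_{j+1}\le y_j+|T_w|$, where $w$ is the college drawn. Therefore
\[
\Ex y_{j+1}\le(1-\eta)\Ex y_j+p\,\Ex\Sigma_j,\qquad\Sigma_{j+1}\le\Sigma_j+y_j.
\]
It follows that $\Ex(\Sigma_j+y_j/\eta)$ grows by a factor of at most $1+p/\eta$ at each draw. It starts at $m$, so $\Ex\Sigma_j\le me^{pJ/\eta}=O(m)$ for $j\le J$. The first inequality now gives $\Ex y_j=O(1)$.

Draw $j$ causes a suspension with probability at most $p\,\Ex y_j$. Summing over $j$, and using (\ref{fresh}) for the event of halting, we get
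\[
\Ex\sigma\le pJ\cdot O(1)+n\cdot O(1/m)=O(1).
\]
This proves the first bound.

\emph{Step 4: comparison with $\mu_F$.} Release the suspended students one at a time, and continue without further suspensions. This completes a run of student-proposing deferred acceptance. Its outcome is $\mu_F$ (Roth and Sotomayor, 1990), whatever the order of applications (Hirata and Kasuya, 2014). The final set $A_w^*$ of applicants to $w$ consists of the students who like $w$ at least as much as their assignment, and so it equals $\Phi(\mu_F)_w$. By Step 2 and Lemma \ref{nested}(b),
\[
A\subseteq M^\emptyset\subseteq A^*.
\]

Each released student starts one chain of applications. While the fresh mass is at least $\eta$, each new draw ends its chain with conditional probability at least $\eta$. Hence
\[
\Ex\sum_w|A_w^*\setminus A_w|\le(1+1/\eta)\Ex\sigma+J\cdot O(1/m)=O(1).
\]
By substitutability and LAD, one more applicant changes the choice of a college in at most two students. So $\mu_{M^\emptyset}$ and $\mu_{A^*}=\mu_F$ differ for at most $2\sum_w|A_w^*\setminus A_w|$ students.
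\end{proof}

\section{Instability with substitutable preferences}

Manasero and Oviedo (2022) showed that the General Manipulability Theorem fails without LAD. Theorem \ref{main} does not need LAD, but Theorem \ref{upper} does. In $G_N$ there are $7N/2$ positions, and $\sqrt{2nE}\le\sqrt{42N}$.

\begin{theorem}\label{nolad}
Let the firms be responsive, and let workers report any substitutable preference.

(a) With the firms of $G_N$, every deterministic non-manipulable quasi-stable rule has instability at least $N/8$ at some profile.

(b) In every market and for every $d\ge1$, there is a polynomial-time lottery over deterministic non-manipulable quasi-stable rules with the following property. At every profile, $\Ex\iota_f\le2\sqrt d$ for each firm $f$ that belongs to at most $d$ mutually acceptable pairs.
\end{theorem}

\begin{proof}
(a) Put $L=N/4$, and suppose that such a rule $h$ has $\iota<L/2$ at every profile. We construct profiles $\succ^0,\dots,\succ^L$ at which the outcome of $h$ has $t=N$. At $\succ^k$, the workers $x_1,\dots,x_L$ have type 2, exactly $k$ other workers have type 1, and the rest of $X$ have type 0.

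At $\succ^0$ we have $s\le L<N/2-2\iota$, so $t=N$ by Lemma \ref{gadget}. Suppose that $t=N$ at $\succ^k$, with $k<L$. There are more than $2L$ workers of type 0, so by Lemma \ref{gadget}(a) one of them holds $\{a\}$. Change his type to 1 to obtain $\succ^{k+1}$. By non-manipulability he still holds $a$. By quasi-stability he belongs to $Ch_a(D_a)$, and so $t>L$. Thus $s=k+1\le L$, and Lemma \ref{gadget} gives $t=N$ again.

At $\succ^L$, consider the following matching $\nu$. Firm $b$ hires $X$. Firm $c$ hires the $2L$ workers of types 1 and 2, and its best $2L$ members of $Z$. Firm $a$ hires $Y$ and the other $2L$ members of $Z$. Then $D_a(\nu)=X\cup\nu(a)$ and $D_b(\nu)=X\cup Y$, while $D_c(\nu)$ consists of $Z$ and the workers of types 1 and 2. So $\iota(\nu)=0$ and $\nu$ is stable. By Lemma \ref{nested}(b) and Proposition \ref{forced},
\[
D_a(\nu)\subseteq D_a^\emptyset\subseteq D_a(h(\succ^L)).
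\]
Hence at least $3N/2$ members of $Y\cup Z$ demand $a$ at $h(\succ^L)$. This gives $t=0$, a contradiction.

(b) Put $T=\lceil2\sqrt d\,\rceil$. Draw $r$ uniformly from $\{1,\dots,T\}$ and use the rule $h^r$ of Lemma \ref{release}. At most $r-1$ members of $Ch_f(D_f(B^r))$ lie outside $Ch_f^{r-1}(D_f(B^r))$. Let $w$ lie in the latter set and not be matched to $f$. Then $(f,w)$ is mutually acceptable, and $f\in\Phi_{r-1}(B^r)_w\subseteq O_w^{r-1}$. By (\ref{held}), $f\notin B_w^r$, and so $f\notin O_w^{r+1}$. For a given pair, this happens for at most two values of $r$. Therefore
\[
\Ex\iota_f\le\frac{T-1}{2}+\frac{2d}{T}\le2\sqrt d.
\]
\end{proof}

\section{Concluding remarks}

For agents who want several partners, stability and non-manipulability are in general incompatible. Once vacancies are allowed, the conflict has a best resolution on every rich substitutable domain. Under LAD its cost is small in two kinds of large market: those with responsive firms whose quotas are large relative to the workers' lists, and the random college admissions markets of Section 6.

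Our results concern individual manipulation by one side of the market, and they leave two questions open. First, the definition of $h^*$ involves exponentially many sets. We have a polynomial-time rule with the guarantee of Theorem \ref{upper}, but no such algorithm for $h^*$ itself. Second, if every worker is known to want at most $k$ jobs, with $1<k<n$, the domain is not rich. The guarantees for $h^*$ and the lower bound of Theorem \ref{lower} still hold there, but we do not know whether a best rule exists.

\section*{References}

\begin{enumerate}
\item Blair, C. (1988). ``The Lattice Structure of the Set of Stable Matchings with Multiple Partners,'' \textit{Mathematics of Operations Research}, \textbf{13}: 619--628.

\item Blum, Y., Roth, A. and Rothblum, U. (1997). ``Vacancy Chains and Equilibration in Senior-Level Labor Markets,'' \textit{Journal of Economic Theory}, \textbf{76}: 362--411.

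\item Bonifacio, A., Juarez, N. and Manasero, P. (2024). ``Lattice Operations for the Stable Set in Many-to-Many Markets via Re-equilibration Dynamics,'' arXiv:2407.21198.

\item Bun, M., Ullman, J. and Vadhan, S. (2014). ``Fingerprinting Codes and the Price of Approximate Differential Privacy,'' \textit{Proceedings of STOC}.

\item Cantala, D. (2004). ``Restabilizing Matching Markets at Senior Level,'' \textit{Games and Economic Behavior}, \textbf{48}: 1--17.

\item Dubins, L. and Freedman, D. (1981). ``Machiavelli and the Gale--Shapley Algorithm,'' \textit{American Mathematical Monthly}, \textbf{88}: 485--494.

\item Echenique, F. and Oviedo, J. (2006). ``A Theory of Stability in Many-to-Many Matching Markets,'' \textit{Theoretical Economics}, \textbf{1}: 233--273.

\item Fleiner, T. (2003). ``A Fixed-Point Approach to Stable Matchings and Some Applications,'' \textit{Mathematics of Operations Research}, \textbf{28}: 103--126.

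\item Flor\'een, P., Kaski, P., Polishchuk, V. and Suomela, J. (2010). ``Almost Stable Matchings by Truncating the Gale--Shapley Algorithm,'' \textit{Algorithmica}, \textbf{58}: 102--118.

\item Gale, D. and Shapley, L. (1962). ``College Admissions and the Stability of Marriage,'' \textit{American Mathematical Monthly}, \textbf{69}: 9--15.

\item Hammond, P. (1979). ``Straightforward Individual Incentive Compatibility in Large Economies,'' \textit{Review of Economic Studies}, \textbf{46}: 263--282.

\item Hashimoto, T. (2018). ``The Generalized Random Priority Mechanism with Budgets,'' \textit{Journal of Economic Theory}, \textbf{177}: 708--733.

\item Hatfield, J. and Milgrom, P. (2005). ``Matching with Contracts,'' \textit{American Economic Review}, \textbf{95}: 913--935.

\item Hirata, D. and Kasuya, Y. (2014). ``Cumulative Offer Process Is Order-Independent,'' \textit{Economics Letters}, \textbf{124}: 37--40.

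\item Immorlica, N. and Mahdian, M. (2005). ``Marriage, Honesty, and Stability,'' \textit{Proceedings of SODA}.

\item Kannan, S., Morgenstern, J., Roth, A. and Wu, Z. S. (2015). ``Approximately Stable, School Optimal, and Student-Truthful Many-to-One Matchings (via Differential Privacy),'' \textit{Proceedings of SODA}; arXiv:1407.2640.

\item Kelso, A. and Crawford, V. (1982). ``Job Matching, Coalition Formation, and Gross Substitutes,'' \textit{Econometrica}, \textbf{50}: 1483--1504.

\item Kojima, F. (2013). ``Efficient Resource Allocation under Multi-unit Demand,'' \textit{Games and Economic Behavior}, \textbf{82}: 1--14.

\item Kojima, F. and Pathak, P. (2009). ``Incentives and Stability in Large Two-Sided Matching Markets,'' \textit{American Economic Review}, \textbf{99}: 608--627.

\item Kornbluth, D. and Kushnir, A. (2024). ``Undergraduate Course Allocation through Competitive Markets,'' arXiv:2412.05691.

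\item Manasero, P. and Oviedo, J. (2022). ``General Manipulability Theorem for a Matching Model,'' arXiv:2210.06549.

\item Roth, A. (1982). ``The Economics of Matching: Stability and Incentives,'' \textit{Mathematics of Operations Research}, \textbf{7}: 617--628.

\item Roth, A. (1984). ``Stability and Polarization of Interests in Job Matching,'' \textit{Econometrica}, \textbf{52}: 47--57.

\item Roth, A. (1985). ``The College Admissions Problem Is Not Equivalent to the Marriage Problem,'' \textit{Journal of Economic Theory}, \textbf{36}: 277--288.

\item Roth, A. and Sotomayor, M. (1990). \textit{Two-Sided Matching: A Study in Game-Theoretic Modeling and Analysis}. Cambridge University Press.

\item Sotomayor, M. (2012). ``A Further Note on the College Admission Game,'' \textit{International Journal of Game Theory}, \textbf{41}: 179--193.

\item Weitz, D. (2006). ``Counting Independent Sets up to the Tree Threshold,'' \textit{Proceedings of STOC}.
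\end{enumerate}

\end{document}
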